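# A sharper polynomial-size linear program for FIFO trees, and the limits of tractable accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact worst-case delays in feed-forward FIFO networks without shapers can be computed by a mixed-integer program of exponential size. Bouillard's polynomial-size linear program (PLP) is tractable, but it comes with no guarantee of accuracy.

For fluid token-bucket flows and rate-latency servers, we derive new constraints from one linear system. On trees, adding them to PLP gives a polynomial-size program that is never less accurate, and is exponentially more accurate on some tandems. If every server is fully loaded and every shaping rate exceeds the corresponding service rate, it gives the *exact* worst-case delay and backlog. The linear system also bounds the delays in every locally stable ring. These bounds are exact under the same two assumptions, provided each flow uses fewer than half of the arcs. Finally, unless P = NP, no polynomial-time delay bound is always within a factor $2^{n^{1-\alpha}}$ of the worst case, for any fixed $\alpha\in(0,1)$. This holds even for tandems of $n$ servers whose loads all lie in $[1-2^{-n},1)$.

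## 1 Introduction

Time-sensitive networks separate traffic into classes and usually serve each class in FIFO order. Certifying such a network requires upper bounds on delays and buffer occupancy, and any pessimism in these bounds is paid for in bandwidth. Network calculus [5, 11] is the standard theory for computing them.

Bouillard and Stea [7] gave an exact method for feed-forward FIFO networks, whose size is exponential even for tandems. Bouillard [4] then proposed PLP, a linear program of polynomial size for trees, and proved that its optimum is an upper bound. Part of its accuracy comes from delay bounds imported from simpler analyses. The experiments of [4] show that this help fades at high load. They also suggest that PLP remains finite on uniform rings whenever these are locally stable.

**Objective and contributions.** We ask when a polynomial-time bound can be exact, and when it cannot even be close. All results concern fluid token-bucket flows and rate-latency servers.

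1. We associate a matrix $\Lambda$ with a network of any topology. When its spectral radius is below one, a linear system gives delay and backlog bounds without unfolding the network or splitting flows (Theorem 2). On trees this yields a polynomial-size program, PLP⁺, whose optimum is never above that of PLP (Theorem 3). On a family of tandems, PLP⁺ gives less than $2$ while PLP gives at least $(3/2)^{n-2}$ (Proposition 1).
2. If shaping rates exceed service rates, PLP⁺ is exact on every fully loaded tree, whatever the paths of the flows. At lower loads we bound its error explicitly (Theorem 5).
3. Under the same load and shaping assumptions, our delay bound is exact, whenever it is defined, on all *unambiguous* networks. This class includes rings whose flows use fewer than half of the arcs. If moreover the latencies are positive, the spectral condition is necessary and sufficient for bounded delays (Theorem 6). The condition holds in every locally stable ring, whatever the rates and paths (Theorem 7).
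4. Exactness cannot be extended to a uniform neighborhood of full load. Approximating the worst-case delay within $2^{n^{1-\alpha}}$ is NP-hard for tandems with loads in $[1-2^{-n},1)$ (Theorem 8). In the hard instances, the flow rates are exponentially spread and the flow of interest crosses only the last server.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents the new bound, and Section 5 proves its exactness at full load. Section 6 treats cyclic dependencies and Section 7 inapproximability.

## 2 Network calculus framework

### 2.1 Arrival and service curves

We write $(x)_+=\max(x,0)$. A cumulative process is a continuous non-decreasing function on $\mathbb R_+$ that vanishes at $0$. It is *$\gamma_{b,r}$-constrained* if $F(t)-F(u)\le b+r(t-u)$ for all $u\le t$. The rate-latency curve is $\beta_{R,T}(t)=R(t-T)_+$.

### 2.2 Network model

The network has servers $1,\dots,n$ and flows $f_1,\dots,f_m$. Flow $f_i$ has burst $b_i\ge0$ and rate $r_i>0$. It follows a path $\pi_i$ without repeated servers, starting at server $j_i$. The set $\mathrm{Fl}(j)$ of flows crossing server $j$ is non-empty.

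We denote by $F_i$ the process of $f_i$ at its entry, and by $A_j$ and $D_j$ the aggregate input and output of server $j$. A trajectory is *admissible* if it satisfies four conditions.

- **Arrival.** $F_i$ is $\gamma_{b_i,r_i}$-constrained.
- **FIFO.** For each $j$ and $t$ there is a *FIFO date* $s\le t$ such that, for every flow of $\mathrm{Fl}(j)$, the output of $j$ at time $t$ equals its input at time $s$.
- **Service.** $D_j(t)\ge\min_{0\le u\le t}\big(A_j(u)+\beta_{R_j,T_j}(t-u)\big)$.
- **Shaping.** $D_j$ is $\gamma_{L_j,C_j}$-constrained, where $C_j\ge R_j$. The value $C_j=\infty$ means that there is no shaper.

The service curves are not assumed to be strict. The *spare rate* of server $j$ is $\eta_j=R_j-\sum_{i\in \mathrm{Fl}(j)}r_i$, and its load is $1-\eta_j/R_j$. We always assume *local stability*: $\eta_j\ge0$ for all $j$. The network is *saturated* if $\eta_j=0$ for all $j$.

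The induced graph has an arc from $j$ to $k$ when some flow visits $k$ just after $j$. The network is a tandem, a tree, a ring or feed-forward when this graph is, respectively, a directed path, a tree directed towards $n$, a directed cycle or acyclic.

The flow of interest is $f_1$; in a tree it ends at server $n$. If $F_1^{\rm out}$ is its departure process, its backlog at time $t$ is $F_1(t)-F_1^{\rm out}(t)$. Its delay at time $t$ is the least $d\ge0$ with $F_1(t-d)\le F_1^{\rm out}(t)$. The suprema over all dates and admissible trajectories are denoted $b_{\max}$ and $d_{\max}$.

**Remark.** Jumps may be allowed if simultaneous data have an order that links preserve, in the sense that the date and all processes are continuous non-decreasing functions of a common parameter. The upper-bound proofs below then apply to values of this parameter, with durations still measured in time.

## 3 State of the art

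### 3.1 Algebraic methods

Let $b_i^{(j)}$ be the burst computed for $f_i$ at the input of server $j$. Total flow analysis (TFA) bounds the delay of server $j$ by $T_j+\sum_i b_i^{(j)}/R_j$, and increases each burst by $r_i$ times this bound. TFA++ [13] also uses the shapers, and coincides with TFA when there are none.

Separated flow analysis (SFA), as used in [4], gives $f_i$ the latency $T_j+\sum_{k\ne i}b_k^{(j)}/R_j$ at server $j$, and increases its burst by $r_i$ times this latency. Its delay bound is the sum of the latencies plus $b_i/\min_{j\in\pi_i}(r_i+\eta_j)$.

The LUDB method optimizes the free parameters of the FIFO residual service curves. Without shapers, it is exact for sink trees, where all flows end at the root [12], but not for general tandems [1]. Recent work optimizes these parameters by search [16] or non-linear programming [9], and extends LUDB to shapers [15].

### 3.2 Linear programming

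The exact program of [7] associates two input dates with each output date of a server: a FIFO date and a service date. PLP keeps only one service date per server.

Consider a tree. Set $\mathrm{succ}(n)=n+1$, $\mathrm{dep}(n+1)=0$ and $\mathrm{dep}(j)=\mathrm{dep}(\mathrm{succ}(j))+1$. PLP has date variables $\mathbf t_{j,a}$ for $0\le a\le\mathrm{dep}(j)$, and variables $\mathbf F_{i,j,a}$ for the processes at these dates. With $k=\mathrm{succ}(j)$ and $\ell=\mathrm{dep}(j)$, its constraints are:

- $\mathbf t_{j,a+1}\le\mathbf t_{j,a}\le\mathbf t_{k,a}$ and $\mathbf F_{i,j,a}=\mathbf F_{i,k,a}$, for $a<\ell$ and $i\in\mathrm{Fl}(j)$;
- $\sum_{i\in\mathrm{Fl}(j)}(\mathbf F_{i,k,\ell-1}-\mathbf F_{i,j,\ell})\ge\beta_{R_j,T_j}(\mathbf t_{k,\ell-1}-\mathbf t_{j,\ell})$;
- monotonicity and arrival constraints at the entry of each flow, and shaping constraints at each output;
- for each index $a$, the time spent in a server is at most its TFA++ bound, and the time spent along the path of a flow is at most its SFA bound.

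The delay objective is $\mathbf t_{n+1,0}-\mathbf t_{j_1,0}$. The backlog objective is $\mathbf F-\mathbf F_{1,n+1,0}$, where the extra variable $\mathbf F$ represents $F_1(\mathbf t_{n+1,0})$ and obeys the arrival constraints.

**Theorem 1** ([4, Theorem 6 and its proof])**.** *Take an admissible trajectory of a tree and an exit date. Going backwards, choose the latest FIFO dates and the earliest dates satisfying the service constraints, and read the processes at these dates. The result is a feasible point of PLP. Hence PLP gives upper bounds on $d_{\max}$ and $b_{\max}$.*

### 3.3 Cyclic dependencies and complexity

Sufficient stability conditions for FIFO networks are given in [4, 14, 19]. Rings are known to be stable for work-conserving links [18], for service curves under an additional condition on the rates [11, Section 6.4], and for strict service curves [3]. Theorem 7 uses FIFO in place of these assumptions.

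The closest analogue of our formula is that of [3], for arbitrary multiplexing and strict service curves. It is linear in the bursts and latencies, exact on trees, and leads to sufficient spectral conditions in cyclic networks.

For arbitrary multiplexing, exact delays are computable in polynomial time in tandems, and NP-hard to compute in general feed-forward networks [6]. We know of no earlier hardness result for FIFO tandems or trees.

Several of our tools are borrowed. Tracing dates backwards comes from [7], and the finite-horizon argument is Cruz's stopped-time method [8]. The content of the token bucket is used in [4, 17]. Building bad trajectories by repeatedly turning delay variation into bursts goes back at least to [2].

## 4 A new bound and a stronger linear program

### 4.1 Segments and backward dates

We put a *source* $o_i$ at the beginning of each path $\pi_i$, and an *exit* $\omega$ at the end of $\pi_1$. Servers and sources are called *nodes*. We set
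$$c_j=R_jT_j\ \text{ for a server},\qquad c_{o_i}=b_i,\quad R_{o_i}=r_i,\quad \eta_{o_i}=0 .$$

A *segment* is a sequence of consecutive elements of an extended path. It is *trivial* if it has one element. For a segment $p$, we use the following notation:

- $h(p)$ is its first element, and $p^-$ is $p$ without this element;
- $r(p)$ is the total rate of the flows whose extended path contains $p$ as a segment;
- if $q$ ends at $h(p)$, then $qp$ is their concatenation, with $h(p)$ written once.

Let $P_j$ be the set of non-trivial segments ending at $j$; it is empty for a source. Let $p_{ij}$ be the segment from $o_i$ to $j$.

Fix an admissible trajectory. For a server $j$, let $\phi_j(t)$ be the latest FIFO date of $t$. The map $\phi_j$ is non-decreasing. For a source, let
$$y_i(t)=\min_{0\le u\le t}\big(b_i+r_i(t-u)-F_i(t)+F_i(u)\big),\qquad \phi_{o_i}(t)=t-y_i(t)/r_i .$$
The number $y_i(t)\in[0,b_i]$ is the amount of unused tokens. Its definition gives, for $u\le t$,
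$$F_i(t)-F_i(u)\le r_i(t-u)+y_i(u)-y_i(t)=r_i\big(\phi_{o_i}(t)-\phi_{o_i}(u)\big).\tag{1}$$

For $p=\langle k_0,\dots,k_\ell\rangle$, put $\phi_p=\phi_{k_0}\circ\dots\circ\phi_{k_{\ell-1}}$, which is the identity if $p$ is trivial. For non-trivial $p$, put $d_p=\phi_{p^-}-\phi_p\ge0$. Thus $d_p(t)$ is the time spent in $k_0$ by the data that reach $k_\ell$ along $p$ at time $t$, and $d_{qp}=d_q\circ\phi_p$. Finally, define
$$Y_j(t)=\sum_{p\in P_j}r(p)\,d_p(t)=\sum_{i\in\mathrm{Fl}(j)}r_i\big(t-\phi_{p_{ij}}(t)\big).\tag{2}$$
The second equality follows by telescoping along each flow. Here $\mathrm{Fl}(\omega)=\{1\}$, and $Y_k=0$ for a source $k$.

**Lemma 1.** *Let $j$ be a server, $t\ge0$ and $s=\phi_j(t)$. There is $u\in[0,s]$ such that*
$$R_j(t-s)+Y_j(s)\le c_j+Y_j(u)-\eta_j(s-u).\tag{3}$$

*Proof.* The service condition gives $u\le t$ with $A_j(s)=D_j(t)\ge A_j(u)+R_j(t-u-T_j)_+$. If $u>s$, all inputs are constant on $[s,u]$, which contradicts the maximality of $s$. So $u\le s$.

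The input of $f_i$ at $j$ is $F_i\circ\phi_{p_{ij}^-}$. By (1) and (2),
$$R_j(t-u-T_j)\le A_j(s)-A_j(u)\le (R_j-\eta_j)(s-u)+Y_j(u)-Y_j(s).$$
Rearranging gives (3). ∎

The term $Y_j(s)$ on the left of (3) is the source of the gain: data that were delayed upstream can be delayed less at server $j$.

### 4.2 A linear system for arbitrary topologies

For each non-trivial segment $w$, define by induction on the length
$$\lambda(w)=\frac1{R_{h(w)}}\Big(r(w)-\sum_{w=qp}r(q)\,\lambda(p)\Big)_+,\tag{4}$$
where the sum runs over the decompositions of $w$ into two non-trivial segments. For nodes $j,k$, set
$$\Lambda_{jk}=\sum_{p\in P_j,\ h(p)=k}\lambda(p).$$

Let $\nu_k=\lambda(p)$ if some $p\in P_\omega$ starts at $k$, and $\nu_k=0$ otherwise. Let $\mu_k=\nu_k/r_1$ for a server and $\mu_k=0$ for a source. When the spectral radius satisfies $\varrho(\Lambda)<1$, we define
$$K=(I-\Lambda)^{-1}c,\qquad d_\Lambda=\mu\cdot K,\qquad b_\Lambda=\nu\cdot K .$$
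In a feed-forward network $\Lambda^{n+1}=0$, so the condition always holds.

For rational data, all this is computed in polynomial time. There are $O(mn^2)$ segments. Once the rates are scaled to integers, the denominator of $\lambda(w)$ divides the product of the $R_k$ along $w$. Moreover, $\varrho(\Lambda)<1$ if and only if $I-\Lambda$ has a non-negative inverse.

**Example 1.** Take two servers with service curve $\beta_{2,1}$ and three $\gamma_{1,1}$-constrained flows, with paths $\langle1,2\rangle$, $\langle1\rangle$ and $\langle2\rangle$. A segment from a source to its first server has $\lambda=1$, and $\lambda(\langle1,2\rangle)=\lambda(\langle o_1,1,2\rangle)=1/2$. Hence $K_1=4$ and $K_2=11/2$. With $\mu_1=1/4$ and $\mu_2=1/2$, we get $d_\Lambda=15/4$.

A set $P\subseteq P_j$ is *closed* if it contains the non-trivial suffixes of its elements. We use the closed sets $P_j$, $P_\omega$ and $P'_\omega=P_\omega\setminus\{p_{1\omega}\}$. For $x\in\mathbb R_+^P$ and $p\in P$, put
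$$\Phi_p(x)=R_{h(p)}x_p+\sum_{q\in P_{h(p)}:\ qp\in P}r(q)\,x_{qp}.$$

**Lemma 2.** *If $P$ is closed and $x\in\mathbb R_+^P$, then*
$$\sum_{p\in P}r(p)x_p\le\sum_{p\in P}\lambda(p)\Phi_p(x).$$
*Equality holds if $x_p=0$ whenever $\lambda(p)=0$.*

*Proof.* The coefficient of $x_w$ on the right is $R_{h(w)}\lambda(w)+\sum_{w=qp}r(q)\lambda(p)$. By (4), it is at least $r(w)$, with equality when $\lambda(w)>0$. ∎

**Theorem 2.** *Suppose that $\varrho(\Lambda)<1$. Then $d_{\max}\le d_\Lambda$ and $b_{\max}\le b_\Lambda$. Moreover, every admissible trajectory satisfies, for all nodes $k$ and dates $t$,*
$$R_k\big(t-\phi_k(t)\big)+Y_k\big(\phi_k(t)\big)\le K_k.\tag{5}$$

*Proof.* Fix a trajectory and a horizon $t_{\max}$. Put $\kappa_k=c_k+\sup_{0\le u\le t_{\max}}Y_k(u)$. This is finite because $Y_k(u)\le\sum_i(b_i+r_iu)$. Up to the horizon, (5) holds with $\kappa$ in place of $K$: use Lemma 1 for servers, and $y_i\le b_i$ for sources.

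Let $P$ be closed, $t\le t_{\max}$ and $x_p=d_p(t)$. Apply the inequality just obtained at node $h(p)$ and date $\phi_{p^-}(t)$. Dropping the non-negative terms with $qp\notin P$ gives $\Phi_p(x)\le\kappa_{h(p)}$. By Lemma 2,
$$\sum_{p\in P}r(p)d_p(t)\le\sum_{p\in P}\lambda(p)\kappa_{h(p)}.\tag{6}$$
Taking $P=P_j$ for every $j$ yields $\kappa\le c+\Lambda\kappa$. As $(I-\Lambda)^{-1}\ge0$, we get $\kappa\le K$ for every horizon. This proves (5).

Now let $e=\phi_{p_{1\omega}^-}(t)$, so that $F_1^{\rm out}(t)=F_1(e)$. The delay at time $t$ is at most $t-e=\sum_{p\in P'_\omega}d_p(t)$. By (1), the backlog is at most $r_1(t-e)+y_1(e)=Y_\omega(t)$. Since $r(p)=r_1$ on $P_\omega$, both bounds follow from (6). ∎

### 4.3 Adding the new constraints to PLP

For a tree, PLP⁺ is PLP with new variables $\mathbf y_{i,a}\in[0,b_i]$, for $0\le a\le\mathrm{dep}(j_i)$, and the following constraints.

**Token constraints.** For each flow $f_i$ and each $a<\mathrm{dep}(j_i)$,
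$$\mathbf F_{i,j_i,a}-\mathbf F_{i,j_i,a+1}\le r_i(\mathbf t_{j_i,a}-\mathbf t_{j_i,a+1})+\mathbf y_{i,a+1}-\mathbf y_{i,a}.$$

**Budget constraints.** For each server $j$ and each $a<\mathrm{dep}(j)$,
$$R_j(\mathbf t_{\mathrm{succ}(j),a}-\mathbf t_{j,a})+\sum_{i\in\mathrm{Fl}(j)}\big(\mathbf y_{i,a}+r_i(\mathbf t_{j,a}-\mathbf t_{j_i,a})\big)\le K_j.$$

**Backlog constraint.** For the backlog objective only,
$$\mathbf F-\mathbf F_{1,n+1,0}\le\mathbf y_{1,0}+r_1(\mathbf t_{n+1,0}-\mathbf t_{j_1,0}).$$

This adds $O(n(m+n))$ variables and constraints.

**Theorem 3.** *In a tree, the optima for the delay objective satisfy*
$$d_{\max}\le d_{\mathrm{PLP}^+}\le\min(d_{\mathrm{PLP}},d_\Lambda).$$
*The same inequalities hold for the backlog.*

*Proof.* Complete the feasible point of Theorem 1 with $\mathbf y_{i,a}=y_i(\mathbf t_{j_i,a})$. The token and backlog constraints follow from (1), and the budget constraints from (2) and (5). This proves the first inequality.

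PLP⁺ contains all constraints of PLP, so it remains to compare it with $d_\Lambda$. Take a feasible point. For $p\in P'_\omega$ starting at $k$, set $x_p=\mathbf t_{\mathrm{succ}(k),0}-\mathbf t_{k,0}$, and set $x_{p_{1\omega}}=\mathbf y_{1,0}/r_1$. The budget constraints with $a=0$, together with $\mathbf y_{1,0}\le b_1$, imply $\Phi_p(x)\le K_{h(p)}$. Apply Lemma 2 to $P'_\omega$ for the delay and to $P_\omega$ for the backlog. ∎

**Proposition 1.** *For each $n\ge2$, there is a saturated tandem with $n$ servers, three flows and no shapers such that $d_{\mathrm{PLP}^+}<2$ and $d_{\mathrm{PLP}}\ge(3/2)^{n-2}$.*

*Proof.* Put $N=(3/2)^{n-2}$. Servers $1,\dots,n-1$ offer $\beta_{2,0}$ and server $n$ offers $\beta_{N+1,0}$. Flows $f_1$ and $f_2$ are $\gamma_{1,1}$-constrained, start at server $1$, and end at servers $n$ and $n-1$ respectively. Flow $f_3$ is $\gamma_{N,N}$-constrained and crosses only server $n$.

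From (4), $K_j=2$ for $j<n$ and $K_n=N+3/2$. The non-zero entries of $\mu$ are $\mu_n=1/(N+1)$ and $\mu_{n-1}=N/(2N+2)$. So $d_\Lambda=(2N+3/2)/(N+1)<2$.

In PLP, set $\mathbf t_{n+1,0}=\mathbf t_{n,0}=N$ and $\mathbf F_{3,n+1,0}=\mathbf F_{3,n,0}=N+N^2$, and set all other variables to zero. The service constraint of server $n$ and the arrival constraint of $f_3$ hold with equality. The TFA bound of server $n-1$ is $2^{n-2}\ge N$. The SFA bursts of $f_1$ and $f_2$ at server $j<n$ are $(3/2)^{j-1}$, so their SFA bounds are at least $(3/2)^{n-1}\ge N$. The other constraints are immediate, and the objective equals $N$. ∎

## 5 Exactness at full load

**Definition 1.** A network is *unambiguous* if $w=qp$ whenever $q$, $p$ and $w$ are segments, possibly trivial, going respectively from $l$ to $k$, from $k$ to $j$ and from $l$ to $j$.

It suffices to check this for segments made of servers, since each source, like the exit, lies at one end of a single path. Two families of examples follow.

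- Networks whose induced graph has at most one directed walk from any server to any other. These include all trees.
- Rings in which every flow uses fewer than $n/2$ arcs. Here $w$ and $qp$ have the same ends and fewer than $n$ arcs, so they coincide.

### 5.1 Building trajectories

The first lemma is a converse of Lemma 1.

**Lemma 3.** *For each node $k$, let $\phi_k$ be an increasing bijection of $\mathbb R_+$ with $\phi_k(t)\le t$, and define $d_p$ and $Y_j$ from these maps. Suppose that $r_i(t-\phi_{o_i}(t))\le b_i$ for all $i$ and $t$. Suppose also that (3) has a solution $u\in[0,s]$ for every server $j$ and date $t$, where $s=\phi_j(t)$.*

*Let $F_i=r_i\phi_{o_i}$, and let each output of server $j$ be the corresponding input composed with $\phi_j$. This trajectory satisfies the arrival, FIFO and service conditions. The delay of $f_1$ at time $t$ is $\sum_{p\in P'_\omega}d_p(t)$.*

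*Proof.* The arrival condition follows from $r_it-b_i\le F_i(t)\le r_it$, and the FIFO condition holds by construction. By (2), $A_j(t)=(R_j-\eta_j)t-Y_j(t)$. So (3) reads $A_j(s)-A_j(u)\ge R_j(t-u-T_j)$. Since $D_j(t)=A_j(s)\ge A_j(u)$, the service condition holds. The formula for the delay holds because $F_1$ is strictly increasing. ∎

When $s=t$, the choice $u=s$ always solves (3).

The second lemma selects the delays to impose. For a vector $x\ge0$ indexed by the nodes, write $\bar Y_k(x)=\sum_{q\in P_k}r(q)x_{h(q)}$.

**Lemma 4.** *In an unambiguous network, let $P\subseteq P_j$ be closed and let $\kappa$ be any real vector indexed by the nodes. There is a vector $x=x(P,\kappa)\ge0$ such that:*

1. *if $x_k>0$, then $R_kx_k+\bar Y_k(x)=\kappa_k$;*
2. $\sum_{p\in P}r(p)x_{h(p)}\ge\sum_{p\in P}\lambda(p)\kappa_{h(p)}$.

*Proof.* By Definition 1 with $q$ trivial, the segments of $P$ have distinct first nodes. We identify $x_p$ with $x_{h(p)}$ and set $x$ to zero at all other nodes. If $p,w\in P$ and $q\in P_{h(p)}$ starts at $h(w)$, then $w=qp$. Therefore $\Phi_p(x)=R_{h(p)}x_p+\bar Y_{h(p)}(x)$, and the last term involves only segments longer than $p$.

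Define $x_p$ in order of decreasing length. If $\lambda(p)=0$, set $x_p=0$. Otherwise, with $k=h(p)$, set $x_p=(\kappa_k-\bar Y_k(x))_+/R_k$. Property 1 holds by construction. Also $\Phi_p(x)\ge\kappa_{h(p)}$ whenever $\lambda(p)>0$, so property 2 follows from the equality case of Lemma 2. ∎

Assume that $C_j>R_j$ for all $j$, and choose $\zeta\in(0,1/2]$ such that $(1+\zeta)^{n+1}R_j\le C_j$ for all $j$. For an integer $M\ge0$, set
$$S_M=\sum_{a=0}^M\Lambda^a,\qquad \Delta_M=\max_k\frac{(S_Mc)_k}{R_k},\qquad H_M=(Mn+1)\Big(n+\frac2\zeta\Big)\Delta_M .$$

**Theorem 4.** *In an unambiguous network with $C_j>R_j$ for all $j$, for every $M\ge0$,*
$$d_{\max}\ge\mu\cdot S_M(c-H_M\eta).$$
*If the network is also feed-forward, then $b_{\max}\ge\nu\cdot S_M(c-H_M\eta)$.*

*Proof.* Write $\Delta=\Delta_M$ and $H=H_M$. If $\Delta=0$, both lower bounds are zero, so assume $\Delta>0$. For $0\le a\le M$, put $\kappa^a=S_a(c-H\eta)$. Then $\kappa^a\le S_Mc$, and $\kappa^a=c-H\eta+\Lambda\kappa^{a-1}$ for $a\ge1$. In particular, every vector $x(P,\kappa^a)$ has entries at most $\Delta$.

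*Phases.* A *phase* associated with such a vector $x$ is a time interval of length $(n+2/\zeta)\Delta$ on which
$$\phi_k(t)=t-x_k\psi(t)\quad\text{for every node }k.$$
The function $\psi$ rises linearly from $0$ to $1$ in time $\Delta/\zeta$, stays at $1$ for time $n\Delta$, and falls linearly to $0$ in time $\Delta/\zeta$. We call the end of the plateau the *peak*.

Each $\phi_k$ has slopes in $[1-\zeta,1+\zeta]$ and maps the phase onto itself. Hence $d_p(t)\le x_{h(p)}$ throughout the phase, for every non-trivial segment $p$. Equality holds at the peak: $\phi_p$ is composed of at most $n+1$ maps, and all of them are then evaluated on the plateau.

*Schedule.* Run rounds $a=0,\dots,M$ one after the other. For $a<M$, round $a$ has one phase per server $j$, associated with $x(P_j,\kappa^a)$. Round $M$ has a single phase, associated with $x(P'_\omega,\kappa^M)$. The total duration is $H$. Afterwards all maps are the identity.

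*Admissibility.* Since $\kappa^a_{o_i}=b_i$, property 1 of Lemma 4 gives the condition of Lemma 3 on the sources.

For each server $j$ and round $a$, there is a date $u$, no later than the start of the round, such that
$$\kappa^a_j\le c_j+Y_j(u)-H\eta_j.\tag{7}$$
For $a=0$, take $u=0$. Otherwise, take the peak of the phase of $j$ in round $a-1$, where $Y_j(u)\ge(\Lambda\kappa^{a-1})_j$ by property 2.

Let $t$ lie in a phase of round $a$ with vector $x$, and let $s=\phi_j(t)$. If $x_j=0$, then $s=t$ and (3) has a solution. If $x_j>0$, then
$$R_j(t-s)+Y_j(s)\le R_jx_j+\bar Y_j(x)=\kappa^a_j,$$
and (3) follows from (7) because $0\le s-u\le H$. So Lemma 3 applies. Each $D_j$ has slope at most $(1+\zeta)^{n+1}R_j\le C_j$, so the shaping condition holds too.

*Delay.* At the last peak, property 2 shows that the delay of $f_1$ is at least $\mu\cdot\kappa^M$.

*Backlog.* Use $x(P_\omega,\kappa^M)$ in the last phase instead, and let $t^*$ be its peak. Then $F_1^{\rm out}(t^*)=r_1t^*-Y_\omega(t^*)$ and $Y_\omega(t^*)\ge\nu\cdot\kappa^M$.

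Modify the trajectory after $t^*$. The process $F_1$ rises linearly to the value $r_1t^*$ at time $t^*+\epsilon$ and then stays constant; all other sources stop at $t^*$. The arrival condition still holds, since $F_1(u)\ge r_1u-b_1$ for $u\le t^*$. In topological order, let each server work in FIFO order at rate $R_j$ from $t^*$ on:
$$D_j(t)=\min\Big(D_j(t^*)+R_j(t-t^*),\ \min_{t^*\le u\le t}\big(A_j(u)+R_j(t-u)\big)\Big).$$
The service condition is preserved because $\beta_{R_j,T_j}$ has slope at most $R_j$, and the shaping condition because $R_j\le C_j$. The backlog at $t^*+\epsilon$ is at least $Y_\omega(t^*)-\epsilon\max_jR_j$. Let $\epsilon\to0$. ∎

### 5.2 Exact bounds and error estimates

**Theorem 5.** *Consider an unambiguous network with $C_j>R_j$ for all $j$.*

1. *If it is saturated and $\varrho(\Lambda)<1$, then $d_{\max}=d_\Lambda$.*
2. *If it is feed-forward, then at any load*
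$$0\le d_\Lambda-d_{\max}\le H_n\,\mu\cdot S_n\eta,\qquad 0\le b_\Lambda-b_{\max}\le H_n\,\nu\cdot S_n\eta .$$
3. *If it is a tree, these estimates also hold for PLP⁺. In particular, PLP⁺ gives the exact worst-case delay and backlog when the tree is saturated. Its error is $O(\max_j\eta_j)$ as the service rates decrease to the arrival rates, all other parameters being fixed.*

*Proof.* For the first statement, combine Theorems 2 and 4 with $\eta=0$, and let $M\to\infty$. For the second, take $M=n$, so that $S_M=(I-\Lambda)^{-1}$. The third follows from Theorem 3. In the limit considered, $\zeta$ can be kept fixed, and $\Lambda$, $\mu$, $\nu$ and $H_n$ are continuous in the service rates. ∎

The first statement has two further consequences. At full load, shapers faster than the service rates do not reduce the worst-case delay at all. Also, $d_\Lambda$ does not change when one adds a flow with zero burst that crosses a single server. So, under the other assumptions of that statement, $d_\Lambda$ is at any load the exact worst case when such flows may use the spare rates.

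## 6 Networks with cyclic dependencies

At full load, backlogged periods can be unbounded even in a single server. We therefore study boundedness of the delays.

### 6.1 A necessary and sufficient condition

**Theorem 6.** *Consider a saturated unambiguous network with $C_j>R_j$ and $T_j>0$ for all $j$. All flows have finite worst-case delay if and only if $\varrho(\Lambda)<1$.*

*Proof.* The matrix $\Lambda$ does not depend on the flow of interest, so sufficiency follows from Theorem 2.

Suppose that $\varrho(\Lambda)\ge1$, and let $v\ge0$ be a left eigenvector for $\varrho(\Lambda)$. The rows of $\Lambda$ indexed by sources vanish, so $v$ is positive at some server and $v\cdot c>0$. Then $v\cdot S_Mc\ge(M+1)\,v\cdot c$. The source entries of $S_Mc$ are constant, so some server entry is unbounded in $M$.

By (7), the values $Y_j$ at the peaks of the trajectories of Theorem 4 are unbounded. As $x_{o_i}\le b_i/r_i$, the phases have unbounded entries $x_k$ at some server $k$. At the peak of a phase, every flow crossing $k$ has delay at least $x_k$. ∎

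### 6.2 Rings

**Theorem 7.** *Every locally stable ring satisfies $\varrho(\Lambda)<1$, whatever its rates, paths and shapers. Its delays and backlogs are therefore bounded as in Theorem 2.*

*Proof.* Since the source rows vanish, it suffices to consider the restriction $\Lambda'$ of $\Lambda$ to the servers.

Fix a server $j$ whose row in $\Lambda'$ is non-zero. The segments of $P_j$ that start at a server are suffixes of one another. Let $w$ be the longest of them with $\lambda(w)>0$. We have $R_{h(w)}\ge r(w)$, and $r(q)\ge r(w)$ whenever $w=qp$. So (4) gives
$$r(w)=R_{h(w)}\lambda(w)+\sum_{w=qp}r(q)\lambda(p)\ge r(w)\sum_k\Lambda'_{jk}.$$
Every row sum is thus at most $1$. If that of $j$ equals $1$, then $R_{h(w)}=r(w)$, so every flow crossing $h(w)$ continues along $w$ to $j$.

Suppose that $\varrho(\Lambda')=1$. Take a non-negative right eigenvector for this eigenvalue, and let $J$ be the set of servers where it is maximal. Each $j\in J$ has row sum $1$, and its server $h(w)$ belongs to $J$. We obtain servers $k_0,\dots,k_n$ such that every flow crossing $k_{a+1}$ later reaches $k_a$. A flow crossing $k_n$ then uses at least $n$ arcs, which is impossible without repeating a server. ∎

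**Example 2.** Take a ring of $n$ servers with service curve $\beta_{R,T}$. At each server starts one $\gamma_{b,r}$-constrained flow that crosses $\ell$ servers, where $2\le\ell\le n$ and $R=\ell r$.

A segment of servers with $a$ arcs has rate $(\ell-a)r$. Its coefficient $\lambda$ is $1-1/\ell$ if $a=1$, and $0$ if $a\ge2$. The segment $p_{ij}$ has coefficient $1$ if $f_i$ starts at $j$, and $1/\ell$ otherwise. Hence $K_j=\ell RT+(2\ell-1)b$.

Let $m_a/R$ be the entry of $\mu$ at the server $a$ hops before the last one of $\pi_1$. Then (4) gives $m_0=1$ and $m_a=(m_0+\dots+m_{a-1})/\ell$. Therefore
$$d_\Lambda=\Big(1+\frac1\ell\Big)^{\ell-1}\Big(\ell T+(2\ell-1)\frac bR\Big).$$
This is the exact worst-case delay if $2(\ell-1)<n$ and all $C_j>R$. It is an upper bound for every $\ell\le n$, and also for every $r\le R/\ell$, since lowering $r$ only removes trajectories.

For the ring studied in [4], with $n=\ell=7$, $T=1$ ms and $b/R=0.1$ ms, the bound is below $18.5$ ms at every load up to one. On this ring, [4] reports that TFA++ ensures stability only below loads $0.85$, $0.55$ and $0.38$, for $C_j/R=1$, $2$ and $5$ respectively.

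## 7 Inapproximability below full load

**Theorem 8.** *Fix $\alpha\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns, for every tandem with $n$ servers and rational parameters written in binary, a number $U$ such that*
$$d_{\max}\le U\le2^{n^{1-\alpha}}d_{\max}.$$
*This holds even with unit service rates, zero bursts, a single non-zero latency, no shapers, all loads in $[1-2^{-n},1)$, and a flow of interest that crosses only the last server.*

### 7.1 The construction

Let $G=(V,E)$ be a directed graph without loops, with $E\neq\emptyset$. Let $\mathrm{mas}(G)$ be the largest size of an acyclic set of arcs. Equivalently, it is the largest number of forward arcs in a linear order of $V$. Deciding whether $\mathrm{mas}(G)\ge k$ is the NP-complete feedback arc set problem [10]. Put $\Gamma=|E|+\mathrm{mas}(G)$.

The tandem consists of server $1$, then $M\ge1$ identical *stages*, then server $n=2+M(2|V|+|E|)$. A stage contains, in this order, servers $g_v$ for $v\in V$, servers $\bar g_v$ for $v\in V$, and servers $z_e$ for $e\in E$. Let $O_0=\{1\}$, and let $O_\ell$ be the set of servers $z_e$ of stage $\ell$. Define input sets by $I_1=\emptyset$, $I_n=O_M$ and, within stage $\ell$,
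$$I_{g_v}=O_{\ell-1},\qquad I_{\bar g_v}=\{g_v\},\qquad I_{z_{(v,v')}}=\{\bar g_v,\ g_{v'}\}.$$

Set
$$X=3^n,\qquad \delta=\frac1{40n^2},\qquad\varepsilon=\frac\delta X,\qquad\tau_j=\varepsilon^{2(j-1)}.$$
For a server $j=z_e$, let $\theta_j=\varepsilon\tau_k$, where $k$ is the last server $g_v$ of its stage. For all other servers, let $\theta_j=1/\varepsilon$. In both cases $0<\tau_j/\theta_j\le\varepsilon$.

All service rates are $1$ and all bursts are $0$. We take $T_1=1$ and $T_j=0$ for $j>1$. For each $j$ and each $k\in I_j$, a flow of rate $\tau_j/\tau_k\le\varepsilon^2$ goes from server $k$ to server $j$. There are fewer than $n^2$ such flows. Each server also has a one-server flow, whose positive rate is chosen so that $\eta_j=\tau_j/\theta_j$. That of server $n$ is the flow of interest. All parameters have $O(n^2)$ bits, and all loads lie in $[1-2^{-n},1)$.

The idea is that $z_e$ can use only a recent window of the past, of length about $\theta_{z_e}$. In this window the delays of the servers $g_v$ can fall but hardly rise. The order in which they fall plays the role of a linear order of $V$.

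A *trace* is a sequence $\mathbf t=(t_1,\dots,t_j)$, $j\le n+1$, with $t_k=\phi_k(t_{k+1})$ for $k<j$. Its scaled delays are $x_k(\mathbf t)=(t_{k+1}-t_k)/\tau_k$. As the bursts are zero,
$$\hat Y_j(\mathbf t):=\frac{Y_j(t_j)}{\tau_j}=\sum_{k<j}a_{kj}x_k(\mathbf t),\qquad a_{kj}=r(\langle k,\dots,j\rangle)\frac{\tau_k}{\tau_j}.$$
A flow from $k'\le k$ to $j'\ge j$ contributes $(\tau_{j'}/\tau_j)(\tau_k/\tau_{k'})$ to $a_{kj}$. This equals $1$ if $(k',j')=(k,j)$, and is at most $\varepsilon^2$ otherwise. So $0\le a_{kj}-\mathbf 1_{k\in I_j}\le n^2\varepsilon^2\le\varepsilon$. Whenever $\sum_kx_k\le X$, it follows that
$$\sum_{k\in I_j}x_k\le\hat Y_j\le\sum_{k\in I_j}x_k+\delta.\tag{8}$$
With $\mathbf u$ the trace issued from the date $u_j=u\le t_j$, inequality (3) becomes
$$x_j(\mathbf t)+\hat Y_j(\mathbf t)\le\mathbf 1_{j=1}+\hat Y_j(\mathbf u)-\frac{t_j-u_j}{\theta_j}.\tag{9}$$

### 7.2 The worst-case delay of the construction

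**Lemma 5.** $d_{\max}\le2\tau_n\Gamma^M$.

*Proof.* Fix an admissible trajectory; suprema below are over its traces. By (9), $x_1\le1$ and $\sup x_j\le2\sum_{k<j}\sup x_k$ for $j>1$. Hence $\sum_k\sup x_k\le3^{n-1}$. So (8) applies, and $\hat Y_j\le X$.

Let $W_\ell=\sup\sum_{k\in O_\ell}x_k$, so that $W_0\le1$. Fix a stage $\ell$ and put $B=W_{\ell-1}+2\delta$. Let $j_0$ be its first server $\bar g_v$, and let $\theta$ be the common value of its $\theta_{z_e}$. Applying (8) and (9) at $g_v$ and then at $\bar g_v$ gives, for every trace,
$$x_{g_v}\le W_{\ell-1}+\delta,\qquad x_{\bar g_v}+x_{g_v}\le B.$$

Take a trace $\mathbf t$ that crosses the stage. For each arc $e=(v,v')$, inequality (9) at $j=z_e$ provides a trace $\mathbf u^e$ with $0\le t_j-u^e_j\le X\theta$ and
$$x_{z_e}(\mathbf t)\le x_{\bar g_v}(\mathbf u^e)+x_{g_{v'}}(\mathbf u^e)+\delta\le B+\delta+x_{g_{v'}}(\mathbf u^e)-x_{g_v}(\mathbf u^e).\tag{10}$$
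The maps $\phi_k$ are non-decreasing, and $\tau_k\le\varepsilon\theta$ for $k\ge j_0$. So all dates $u^e_{j_0}$ lie in $[t_{j_0}-2X\theta,\ t_{j_0}]$.

Consider two of these traces, $\mathbf u$ and $\mathbf u'$, with $u_{j_0}\le u'_{j_0}$, and let $k=g_v$. Since $u_k\le u'_k$ and $\theta\le\varepsilon\tau_k$,
$$\tau_kx_k(\mathbf u')\le u'_{j_0}-u'_k\le u_{j_0}-u_k+2X\theta\le\tau_k\big(x_k(\mathbf u)+\varepsilon^2X+2\varepsilon X\big).$$
Thus $x_k(\mathbf u')\le x_k(\mathbf u)+3\delta$.

Number the arcs so that $u^e_{j_0}$ is non-decreasing in $e$, and set $\chi_v(e)=\min_{e'\le e}x_{g_v}(\mathbf u^{e'})$. Each $\chi_v$ is non-increasing, takes values in $[0,B]$, and satisfies
$$\chi_v(e)\le x_{g_v}(\mathbf u^e)\le\chi_v(e)+3\delta.$$
For $y\in[0,B]$, consider the arcs $e=(v,v')$ with $\chi_v(e)\le y<\chi_{v'}(e)$. Label each vertex $v$ by the first index at which $\chi_v\le y$, or by $\infty$ if there is none. The label increases strictly along these arcs, so they form an acyclic set. Integrating over $y$ gives
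$$\sum_{e=(v,v')}\big(\chi_{v'}(e)-\chi_v(e)\big)\le B\,\mathrm{mas}(G).$$

Summing (10) now yields $W_\ell\le\Gamma B+4|E|\delta\le\Gamma(W_{\ell-1}+6\delta)$. Hence $W_M\le\Gamma^M(1+6M\delta)$, and $x_n\le W_M+\delta\le2\Gamma^M$. The delay of the flow of interest is at most $\tau_n\sup x_n$. ∎

**Lemma 6.** $d_{\max}\ge\tau_n\Gamma^M/2$.

*Proof.* We prescribe functions $x_k(t)\in[0,X]$, initially zero, by a sequence of consecutive *moves*. A move changes one coordinate linearly. Raising $x_k$ takes time $2X\tau_k$, and lowering any coordinate to zero takes time $2X\tau_n$. The functions
$$t_j(t)=t-\sum_{k\ge j}\tau_kx_k(t),\qquad 1\le j\le n+1,$$
then have slopes at least $1/2$. Set $\phi_j=t_j\circ t_{j+1}^{-1}$, and let each $\phi_{o_i}$ be the identity. For each $t$, the sequence $(t_j(t))_j$ is a trace with scaled delays $x_k(t)$.

Put $\xi=5n\delta$, $Q_0=1$ and $Q_\ell=\Gamma(Q_{\ell-1}-3\xi)$. Then
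$$\Gamma^\ell(1-3\ell\xi)\le Q_\ell\le\Gamma^\ell,\qquad 4M\xi\le1/2.$$
Fix an order of $V$ with $\mathrm{mas}(G)$ forward arcs. First raise $x_1$ to $1$. Then, for $\ell=1,\dots,M$, perform the following steps in stage $\ell$, with $Q=Q_{\ell-1}$.

1. Lower the coordinates of $O_{\ell-1}$.
2. Raise each $x_{g_v}$ to $Q-\xi$.
3. For each $v$ in the chosen order, lower $x_{g_v}$ and then raise $x_{\bar g_v}$ to $Q-2\xi$.
4. Lower every $x_{\bar g_v}$.
5. Raise $x_{z_e}$ to $2(Q-3\xi)$ if $e$ is a forward arc, and to $Q-3\xi$ otherwise.

After step 5, the coordinates of $O_\ell$ sum to $Q_\ell$. At the end, lower those of $O_M$, raise $x_n$ to $Q_M-\xi\ge\Gamma^M/2$, and lower it. There are $2n$ moves in all. At all times $\sum_kx_k\le|V|\Gamma^M\le3^{|V|+M|E|}\le X$, so (8) applies.

By Lemma 3, it remains to satisfy (9) whenever $x_j(t)>0$. For $j=1$, take $\mathbf u=\mathbf t$. For $j>1$, take the trace at the following earlier instant $u$:

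- for $g_v$, the start of step 1;
- for $\bar g_v$, the end of step 2;
- for $z_{(v,v')}$, the end of the move that raises $x_{\bar g_v}$;
- for $n$, the end of stage $M$.

In each case the schedule gives $x_j(t)\le\sum_{k\in I_j}x_k(u)-\xi\le\hat Y_j(\mathbf u)-\xi$. While $x_j(t)>0$, all coordinates of $I_j$ vanish, so $\hat Y_j(\mathbf t)\le\delta$.

Moreover, $x_k(u)=0$ for $k\ge j$, so $t_j(t)-t_j(u)\le t-u$. Every move after $u$ lasts at most $2X\varepsilon\theta_j=2\delta\theta_j$. This is clear if $\theta_j=1/\varepsilon$. If $j=z_e$, it holds because server $n$ and all servers raised after $u$ come after the last $g_v$ of the stage. Therefore $(t_j(t)-t_j(u))/\theta_j\le4n\delta$. As $\delta+4n\delta\le\xi$, inequality (9) holds.

The flow of interest reaches the delay $\tau_n(Q_M-\xi)\ge\tau_n\Gamma^M/2$. ∎

*Proof of Theorem 8.* Given $G$ and $1\le k\le|E|$, put $\Gamma_0=|E|+k$. Since $n\le M(2+2|V|+|E|)$, we can choose $M$ polynomial in the size of $G$ such that $M/(2|E|)>2+n^{1-\alpha}$. Then
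$$\Big(\frac{\Gamma_0}{\Gamma_0-1}\Big)^M\ge2^{M/(2|E|)}>4\cdot2^{n^{1-\alpha}}.$$
If $\mathrm{mas}(G)\ge k$, Lemma 6 gives $U\ge\tau_n\Gamma_0^M/2$. Otherwise, Lemma 5 gives
$$U\le2^{n^{1-\alpha}}\cdot2\tau_n(\Gamma_0-1)^M<\tau_n\Gamma_0^M/2.$$
So the value $U$ decides whether $\mathrm{mas}(G)\ge k$. ∎

## 8 Conclusion

One linear system is enough to turn PLP into an exact method on saturated trees whose shaping rates exceed their service rates, while keeping its size polynomial. The same system bounds the delays in all locally stable rings. Unless P = NP, no polynomial-time method is uniformly accurate on tandems, even very close to full load.

Several cases remain open. Our exactness proof covers neither $C_j=R_j$ nor ambiguous networks. The error estimate of Theorem 5 is informative only near saturation, and we have not measured the gain of PLP⁺ at moderate loads. Finally, Theorem 8 leaves room for approximation schemes when the loads stay away from one, when all rates are polynomially related, or when the flow of interest crosses the whole tandem.
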